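# Identifying Nonlinear Causal Factors Across Polylogarithmically Many Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When environments differ by unobserved noise added to the covariates, two of them can identify a linear causal effect despite latent confounding. We determine what becomes of this guarantee without linearity. The response may be any function of an arbitrary latent confounder and of $s$ unknown covariates or linear indices. The environments add centered Gaussian noise with random, unknown covariances. We prove that $E$ such environments determine the average causal effect up to a worst-case error of exactly $\exp(-\Theta(E^{1/s}))$. The upper bound uses only first and second moments. With $n$ samples from each of $O(\log^s n+\log D)$ environments in dimension $D$, it recovers the effects of all bounded translations of the covariates at a nearly parametric rate. The lower bound holds for every method, even with infinite data. We also show that no finite number of generic environments identifies a confounded logistic regression.

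## 1 Introduction

An association between a gene and a disease may be produced by a variable that nobody measured. Data from several environments can expose such an artifact. Causal Dantzig (Rothenhäusler et al., 2019) and Kullback-Leibler (KL) regression (Roquero Gimenez and Zou, 2020) do so without observing the confounder or the perturbations. They only need the covariance of the covariates to change.

Both guarantees require a linear response to which the confounder contributes additively. A binary phenotype already violates this, and so does a gene whose effect depends on a hidden cell state. Roquero Gimenez and Zou report good performance on nonlinear gene networks, and they propose generalized linear models as the next target. Behind that proposal is a basic question: can covariance shifts remove confounding when there is no model for the response, and how many environments does it take?

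**Our Contributions.** We answer this question for Gaussian shifts, when the response depends on the covariates through $s$ unknown indices. To reach accuracy $\epsilon$, order $\log^s(1/\epsilon)$ random environments are necessary and sufficient, apart from an additive $\log D$ in the upper bound. The dimension of the confounder does not enter, and the response need not be smooth, monotone or additive.

Section 2 gives the model and the moment identities that replace linear invariance. Section 3 constructs the estimator and states its guarantee (Theorem 2). Section 4 shows that exact recovery fails already for logistic regression (Theorem 4) and establishes the matching lower bound (Theorem 5). All proofs are in Appendix A.

## 2 Confounding with Nonlinear Structural Equation Models

### 2.1 Generating Multiple Environments Via Covariance Shifts

In environment $e\in\{0,\dots,E\}$ we observe $X_e\in\mathbb R^D$ and $Y_e\in\mathbb R$, where

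$$X_e=W+V_e,\qquad V_e\sim\mathcal N(0,\Gamma_e),\qquad \mathbb E[Y_e\mid H,V_e]=f(U^TX_e,H).\tag{1}$$

The latent variable $H$ takes values in any measurable space and is independent of $V_e$. The vector $W$ is a function of $H$. The matrix $U\in\mathbb R^{D\times s}$ is a *frame*: it has orthonormal columns and at most $d$ nonzero rows, where $s\le d\le D$.

The frame, the functions $f$ and $W$, and the law of $H$ are invariant. They are all unknown, as are the $\Gamma_e$. The noise of $Y_e$ around its conditional mean may change with $e$.

Taking $d=s$ gives a nonparametric response with $s$ causal parents. Taking $s=1$ includes generalized linear models with latent intercepts. The model of KL regression with Gaussian shifts has $W=(I-B_{XX})^{-1}B_{XH}H$, $V_e=(I-B_{XX})^{-1}\epsilon_{e,X}$ and $f$ linear.

Environment $0$ is the reference population. Our targets are

$$R(t):=\mathbb E\,f\big(U^T(X_0+t),H\big),\qquad \beta^*:=\nabla R(0).$$

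Thus $R(t)$ is the mean response when every unit's covariates are moved by $t$. The vector $\beta^*$ is the average partial effect, or incremental causal effect (Rothenhäusler and Yu, 2019). It equals the causal coefficient vector in a linear model, and is a positive multiple of it in a logistic model. We call $j$ a *causal factor* if $R$ depends on $t_j$.

Let $\gamma=\mathcal N(0,I_s)$, and let $N\sim\gamma$ be independent of $H$. Fix $M\ge1$. The class $\mathcal M$ consists of the models (1) with

$$\mathbb E W_j^4\le M,\qquad \mathbb E Y_e^4\le M,\qquad \mathbb E f(U^TW+N,H)^2\le M\qquad\text{for all }j,e.$$

We take $\Gamma_0$ fixed and $\Gamma_1,\dots,\Gamma_E$ i.i.d. For constants $\lambda,r>0$ and $\kappa\in(0,1]$, we use three conditions.

- **(A1) Scale.** $\lambda I\preceq\Gamma_{e,JJ}\preceq\frac12I$ for all $e$ and all $|J|\le d$. The value $\frac12$ is a choice of units.
- **(A2) Diversity.** Let $d'=\min(D,2d+1)$. For $|J|=d'$, let $B_J$ be the Frobenius ball of symmetric matrices with center $\Gamma_{0,JJ}$ and radius $r$. The law of $\Gamma_{1,JJ}$ dominates $\kappa$ times the uniform law on $B_J$.
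- **(A3) Genericity** (for the lower bound only). The leading $s\times s$ block of $\Gamma_1$ has a density bounded by $1/\kappa$.

These conditions can hold with constants independent of $D$. For example, take $\Gamma_1=\lambda I+FF^T$, where $F\in\mathbb R^{D\times(2d+1)}$ has i.i.d. entries uniform on a small interval around zero. Take $\Gamma_0=\lambda'I$ with $\lambda'$ slightly larger than $\lambda$.

Throughout, $C$ and $c$ are positive constants depending only on $s,d,\lambda,r,\kappa,M$ and a fixed radius $T\ge1$. They may change from line to line.

**Related Literature.** The closest results are linear. They include KL regression, Causal Dantzig, backShift (Rothenhäusler et al., 2015) and identification through heteroskedasticity (Rigobon, 2003; Lewbel, 2012). Recent work uses higher moments (Kivva et al., 2025), many small environments (Schur et al., 2026a) or changes in the outcome mechanism (Schur et al., 2026b), and keeps a linear causal effect. The invariance principles of Heinze-Deml et al. (2018) and Polinelli et al. (2024) cover nonlinear and generalized linear responses, but require an unconfounded response.

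Nonseparable confounded models are usually treated with control variables (Imbens and Newey, 2009), or with monotonicity in scalar unobservables (Torgovitsky, 2015). These methods recover a unit's first-stage disturbance from its treatment and instrument. In (1), the pair $(X_e,e)$ does not determine $W$. Kong et al. (2022) identify effects on a binary outcome when the treatments and the confounder are Gaussian.

Our conclusion has an analogue in panel data, where bounds on average effects can shrink exponentially in the number of periods (Chernozhukov et al., 2013). There each unit is observed repeatedly. Here it is observed once.

### 2.2 Invariant Elements Without Linearity

Write $\mu_e=\mathbb EY_e$, $\Sigma_e=\mathrm{Cov}(X_e)=\Sigma_W+\Gamma_e$, $\Sigma_{e,XY}=\mathrm{Cov}(X_e,Y_e)$ and $A_e=U^T\Gamma_eU$. For $h\in L^2(\gamma)$ put

$$F_h(A,u):=\mathbb E\,h(u+\xi),\qquad \xi\sim\mathcal N(0,A).$$

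Define $g(v)=\mathbb E f(U^TW+v,H)$ and $g_j(v)=\mathbb E[(W_j-\mathbb EW_j)f(U^TW+v,H)]$. By Cauchy–Schwarz, their $L^2(\gamma)$ norms are at most $C$.

**Proposition 1.** *Under (A1), every model in $\mathcal M$ satisfies $R(t)=F_g(A_0,U^Tt)$, $\beta^*=Ub(A_0)$ and*

$$\mu_e=a(A_e),\qquad \Sigma_{e,XY}=\Sigma_eU\,b(A_e)+\eta(A_e),\tag{2}$$

*where $a(A)=F_g(A,0)$, $b(A)=\nabla_uF_g(A,0)$ and $\eta_j(A)=F_{g_j}(A,0)-[\Sigma_WUb(A)]_j$.*

In a linear model $b$ and $\eta$ are constant, and (2) is the identity behind KL regression. In general both the effect and the confounding term vary, but only through the $s\times s$ matrix $A_e$.

This is what separates them. A change in the covariance between a causal direction and a non-causal direction leaves $A_e$ fixed. It therefore moves $\Sigma_{e,XY}$ through the causal term alone.

## 3 Regression on Covariance Matrices

### 3.1 General Framework

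Following KL regression, we treat each environment as one data point. We expand the functions in (2) in the space

$$\mathcal P_m:=\mathrm{span}\{A\mapsto(\omega^TA\omega)^k:\ \omega\in\mathbb R^s,\ 0\le k\le m\}.$$

This space is invariant under translations of $A$, so the unknown $\Sigma_W$ causes no difficulty.

Powers of linear forms span all polynomials, and $\mathbb E(\omega^T\xi)^{2k}=(2k-1)!!\,(\omega^TA\omega)^k$. Hence $\mathcal P_m$ is also the set of functions $F_h(\cdot,0)$ with $h$ a polynomial of degree at most $2m+1$. In particular $\dim\mathcal P_m\le Cm^s$, although $A$ has $s(s+1)/2$ free entries.

Given an accuracy $\epsilon$, set $L=\log(1/\epsilon)$ and $m=\lceil4L/\lambda\rceil$. Let $\mathcal U$ be an $\epsilon$-net of the frames in Frobenius norm, with $\log|\mathcal U|\le C(L+\log D)$. From estimated moments, with $\hat\Sigma_e$ symmetric, form the loss

$$\hat{\mathcal L}(U,a,b,\eta)=\max_{1\le e\le E}\Big\{|\hat\mu_e-a(S_e)|\ \vee\ \big\|\hat\Sigma_{e,XY}-\hat\Sigma_eUb(S_e)-\eta(S_e)\big\|_\infty\Big\},$$

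where $S_e=U^T\hat\Sigma_eU$. Let $(\hat U,\hat a,\hat b,\hat\eta)$ minimize it over $\mathcal U\times\mathcal P_m\times\mathcal P_m^s\times\mathcal P_m^D$. This takes one linear program for each element of $\mathcal U$.

With $S(z)=\hat U^T(\hat\Sigma_0+z\,tt^T)\hat U$, the outputs are

$$\hat\beta=\hat U\hat b(S(0)),\qquad \hat R(t)=\sum_{k=0}^m2^k\frac{d^k}{dz^k}\left[\frac{\hat a(S(z))}{(2k)!}+\frac{t^T\hat U\hat b(S(z))}{(2k+1)!}\right]_{z=0}.\tag{3}$$

### 3.2 Recovery for our Model of Environments

**Theorem 2.** *Assume (A1), (A2) and $D\ge2s+1$. Let $\epsilon\le c$ and $1/L\le\alpha\le1/2$, and suppose that*

$$E\ge C\alpha^{-C}(L^s+\log D).$$

*With probability at least $1-\epsilon$ over the environments, the following holds simultaneously for all models in $\mathcal M$ and all moment estimates with entrywise error at most $\epsilon$:*

$$\|\hat\beta-\beta^*\|\le C\epsilon^{1-\alpha},\qquad \sup_{\|t\|\le T}|\hat R(t)-R(t)|\le e^{C\sqrt L}\,\epsilon^{1-\alpha}.$$

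**Corollary 3.** *Assume (A1), (A2) and $D\ge2s+1$. Estimate the moments by median-of-means from $n$ i.i.d. samples per environment. Fix $\alpha\in(0,1/2)$. There is a constant $C_\alpha$ such that, if $n\ge C_\alpha\log(DEn)$ and $E\ge C_\alpha(\log^sn+\log D)$, then*

$$\|\hat\beta-\beta^*\|+\sup_{\|t\|\le T}|\hat R(t)-R(t)|\le C_\alpha\Big(\frac{\log(DEn)}n\Big)^{1/2-\alpha}$$

*with probability at least $1-C\sqrt{\log(DEn)/n}$. If also $E\ge C(\log n)^C\log D$, the bound for $\hat\beta$ holds with exponent $1/2$.*

No covariance matrix is inverted, so $D$ may greatly exceed $n$.

The uniform bound also selects the causal factors. Threshold $\sup_{\|t\|\le T}|\hat R(t)-\hat R(t^{(j)})|$ at twice the error bound, where $t^{(j)}$ is $t$ with its $j$-th coordinate set to zero. This selects no non-causal covariate. It selects every factor for which the corresponding supremum for $R$ exceeds four times the bound. That includes factors with $\beta_j^*=0$ that act only through interactions.

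## 4 Limits of Identification

### 4.1 Logistic Regression

Let $\sigma(x)=1/(1+e^{-x})$. The next result keeps the linear structural equations of KL regression and changes only the link.

**Theorem 4.** *Fix $\Gamma_0,\dots,\Gamma_E$ satisfying (A1). Let $\theta\ne0$ be any $d$-sparse vector for which the numbers $\theta^T\Gamma_e\theta$ are distinct. There exist a latent vector $H\in\mathbb R^{E+2}$ with all moments finite, a matrix $B_{XH}$ and a vector $\eta_0$ with the following property. In the model*

$$X_e=B_{XH}H+V_e,\qquad \mathbb P(Y_e=1\mid H,V_e)=\sigma(\theta^TX_e+\eta_0^TH),$$

*the binary response $Y_e$ is a fair coin independent of $X_e$ in every environment.*

Hence no amount of data distinguishes $\theta$ from zero. When the law of the confounder is unrestricted, the exact recovery guarantee of KL regression has no logistic counterpart.

### 4.2 The Number of Environments

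Given $\Gamma_0,\dots,\Gamma_E$, consider pairs of models in $\mathcal M$ that give $(X_e,Y_e)$ the same law for every $e$. Let $\mathrm{diam}_E$ be the supremum, over these pairs, of the distance between their vectors $\beta^*$. It measures the ambiguity that remains with infinite data.

**Theorem 5.** *Assume (A1)–(A3), $D\ge2s+1$ and $E\ge C\log D$. With probability at least $1-CE^{-c}$,*

$$\exp(-CE^{1/s})\ \le\ \mathrm{diam}_E\ \le\ \exp(-cE^{1/s}).$$

*The lower bound is attained with binary responses. For $s=1$ it is attained by logistic models whose latent intercept may take the values $\pm\infty$.*

Given the environments, any estimator whose error is polynomially small in $n$ uniformly over $\mathcal M$ therefore needs order $\log^sn$ of them. Using the full distributions, rather than two moments, cannot lower this order.

Infinite intercepts can be replaced by large finite ones, with an arbitrarily small change in $\beta^*$ and in total variation. So the same requirement applies to ordinary logistic models at every sample size.

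## 5 Discussion

Covariance shifts remove confounding well beyond linear models. The price of nonlinearity is paid mainly in environments, whose number must grow as $\log^s(1/\epsilon)$. The required sample size stays close to its parametric value.

The results have several limits. The shifts are Gaussian, although the covariates need not be. The lower bound selects the model after the environments are drawn and uses a rare, large confounder. It works under a moment bound of any fixed order, but does not settle the sub-Gaussian case. We have not shown that the $\log D$ term or the condition $D\ge2s+1$ is necessary. Finally, the search over frames takes time exponential in $d$, and we have not evaluated the estimator empirically.

## A Proofs

The published results (F1)–(F5) used below are stated in Appendix A.5.

Put $\xi_e=U^TV_e$ and $K_e=\Gamma_eUA_e^{-1}$. Gaussian conditioning gives

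$$V_e=K_e\xi_e+V_e^\perp,\qquad V_e^\perp\text{ centered and independent of }\xi_e\sim\mathcal N(0,A_e).\tag{4}$$

By (A1), $\lambda I\preceq A_e\preceq\frac12I$ and the rows of $K_e$ have norm at most $C$. We write $q_e$ for the density of $\xi_e$.

### A.1 Proof of Proposition 1

Averaging over $H$ gives $\mu_e=\mathbb Eg(\xi_e)$, $R(t)=\mathbb Eg(\xi_0+U^Tt)$ and $\mathrm{Cov}(W_j,Y_e)=\mathbb Eg_j(\xi_e)$. Differentiating the Gaussian density gives Stein's identity $b(A_e)=A_e^{-1}\mathbb E[\xi_eg(\xi_e)]$. By (4),

$$\mathrm{Cov}(V_e,Y_e)=K_e\mathbb E[\xi_eg(\xi_e)]=\Gamma_eUb(A_e).$$

Add the two covariances and substitute $\Gamma_e=\Sigma_e-\Sigma_W$. ∎

### A.2 Proofs of Theorem 2 and Corollary 3

Let $\mathcal K=\{A:\frac\lambda2I\preceq A\preceq\frac34I\}$. Let $h^{(m)}$ be the $L^2(\gamma)$ projection of $h$ onto polynomials of degree at most $2m+1$.

**Lemma 6.** *On $\mathcal K\times\{\|u\|\le T\}$, the derivatives of $F_h$ of orders $0,1,2$ are bounded by $C\|h\|_{L^2(\gamma)}$. Those of $F_h-F_{h^{(m)}}$ are bounded by $C\epsilon\|h\|_{L^2(\gamma)}$.*

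*Proof.* Set $\rho^2=1-\lambda/4$ and $A'=(A-\frac\lambda4I)/\rho^2$, so that $\frac\lambda4I\preceq A'\preceq\frac34I$. Let $O_\rho h(v)=\mathbb Eh(\rho v+\sqrt{1-\rho^2}N)$ be the Ornstein–Uhlenbeck operator. Then

$$F_h(A,u)=\int(O_\rho h)\,\frac{d\mathcal N(u/\rho,A')}{d\gamma}\,d\gamma.$$

Since $A'\preceq\frac34I$, the density ratio and its first two derivatives in $(A,u)$ are uniformly bounded. The operator $O_\rho$ multiplies Hermite polynomials of degree $k$ by $\rho^k$. It is therefore a contraction, and $\|O_\rho(h-h^{(m)})\|\le\rho^{2m}\|h\|\le\epsilon\|h\|$. ∎

For each pair $U_1,U_2\in\mathcal U$, fix a set $J$ of size $d'$ containing their nonzero rows. Since $d'\ge2s+1$, we can also fix a unit vector $\nu$, supported on $J$, with $\nu^TU_1=\nu^TU_2=0$. Let $\mathcal V(U_1,U_2)$ be the span of the functions

$$\Gamma\mapsto a(U_i^T\Gamma U_i),\qquad \Gamma\mapsto\nu^T\Gamma U_i\,b(U_i^T\Gamma U_i),\qquad i=1,2,\quad a\in\mathcal P_m,\quad b\in\mathcal P_m^s.$$

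These are polynomials in $\Gamma_{JJ}$ of degree at most $m+1$. The space contains the constants, is invariant under translations of $\Gamma$, and has dimension at most $v:=\lceil CL^s\rceil$.

**Lemma 7.** *Under the assumptions of Theorem 2, the following holds with probability at least $1-\epsilon$. For every pair $U_1,U_2$, every $P\in\mathcal V(U_1,U_2)$, and all symmetric $\Gamma_e'$ within entrywise distance $\epsilon$ of $\Gamma_e$,*

$$\sup_{B_J}|P|\le2\epsilon^{-\alpha}\max_{1\le e\le E}|P(\Gamma_e')|.$$

*Proof.* Let $p=d'(d'+1)/2$ and $x=\alpha L/(3(m+1))$, so that $c\alpha\le x\le1/3$. Let $\delta=\kappa x^{2p}/4$. Let $B_J^\circ\subset B_J$ be the concentric ball of relative volume $1-x^{2p}/2$.

Consider the event that, for every pair, the blocks $\Gamma_{e,JJ}$ with $e\ge1$ meet every set $\{P>\tau\}\cap B_J^\circ$ of probability greater than $\delta$. By (F3), it fails with probability at most

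$$2|\mathcal U|^2(6E/v)^v\,2^{-\delta E/2}.$$

Since $v\log(6E/v)\le\sqrt{6Ev}$, this is at most $\epsilon$ once $E\ge C\delta^{-2}(L^s+\log D)$. Our assumption on $E$ ensures this.

On this event, take $\tau=\max\{|P(\Gamma_e)|:e\ge1,\ \Gamma_{e,JJ}\in B_J^\circ\}$. Each of the sets $\{\pm P>\tau\}\cap B_J^\circ$ has probability at most $\delta$. By (A2), $|P|\le\tau$ outside a subset of $B_J$ of relative volume at most $2\delta/\kappa+x^{2p}/2=x^{2p}$. Then (F1) gives

$$\sup_{B_J}|P|\le\Big(\frac{1+x}{1-x}\Big)^{m+1}\tau\le e^{3x(m+1)}\tau=\epsilon^{-\alpha}\tau.$$

The distance from $B_J^\circ$ to the boundary of $B_J$ is at least $cL^{-2p}$, which exceeds $d'\epsilon$ for small $\epsilon$. Thus (F2) gives

$$\tau\le\max_{e\ge1}|P(\Gamma_e')|+\frac{d'\epsilon(m+1)^2}{r}\sup_{B_J}|P|.$$

Combine the last two displays and use $d'\epsilon^{1-\alpha}(m+1)^2/r\le1/2$ for small $\epsilon$. ∎

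*Proof of Theorem 2.* We work on the event of Lemma 7, which does not depend on the model.

**Step 1: a candidate with small loss.** Choose $\tilde U\in\mathcal U$ within $\epsilon$ of the true frame $U$. Define $\tilde a,\tilde b,\tilde\eta$ at $S$ by the formulas of Proposition 1, with $g,g_j$ replaced by $g^{(m)},g_j^{(m)}$ and with $A=S-U^T\Sigma_WU$. Their coordinates extend to elements of $\mathcal P_m$.

The entries of $\Sigma_e$ and $\Sigma_W$ are bounded by $C$, and frames have at most $d$ nonzero rows. Hence the entries of $\hat\Sigma_e\tilde U-\Sigma_eU$ are at most $C\epsilon$ in size. For the same reason,

$$\tilde A_e:=\tilde U^T\hat\Sigma_e\tilde U-U^T\Sigma_WU$$

lies within $C\epsilon$ of $A_e$, and so in $\mathcal K$. Proposition 1 and Lemma 6 now give $\hat{\mathcal L}(\tilde U,\tilde a,\tilde b,\tilde\eta)\le C\epsilon$. The minimizer satisfies the same bound.

**Step 2: the candidate has the right outputs.** Let $h$ be a polynomial of degree at most $2m+1$. Taylor's formula gives $F_h(A,u)=\sum_jF_{(u\cdot\nabla)^jh}(A,0)/j!$. The heat equation gives

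$$\frac d{dz}F_h(A+zuu^T,0)=\tfrac12F_{(u\cdot\nabla)^2h}(A+zuu^T,0).$$

Splitting the Taylor sum into even and odd $j$ yields

$$F_h(A,u)=\sum_{k=0}^m2^k\frac{d^k}{dz^k}\left[\frac{F_h(A+zuu^T,0)}{(2k)!}+\frac{u^TF_{\nabla h}(A+zuu^T,0)}{(2k+1)!}\right]_{z=0}.$$

So (3), applied to the candidate, returns

$$\tilde R(t)=F_{g^{(m)}}(\tilde A_0,\tilde U^Tt),\qquad\tilde\beta=\tilde U\nabla_uF_{g^{(m)}}(\tilde A_0,0).$$

By Lemma 6, these are within $C\epsilon$ of $R(t)$ and $\beta^*$.

**Step 3: separating the effect from the confounding.** Take $J$ and $\nu$ for the pair $(\hat U,\tilde U)$, and define

$$\begin{aligned}
\Delta(\Sigma)&=\hat U\hat b(\hat U^T\Sigma\hat U)-\tilde U\tilde b(\tilde U^T\Sigma\tilde U),\\
P_1(\Sigma)&=\hat a(\hat U^T\Sigma\hat U)-\tilde a(\tilde U^T\Sigma\tilde U),\\
P_2(\Sigma)&=\nu^T\Sigma\Delta(\Sigma)+\nu^T\big(\hat\eta(\hat U^T\Sigma\hat U)-\tilde\eta(\tilde U^T\Sigma\tilde U)\big).
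\end{aligned}$$

By Step 1, $|P_i(\hat\Sigma_e)|\le C\epsilon$ for all $e\ge1$. Apply Lemma 7 to $P_i(\Sigma_W+\cdot)\in\mathcal V(\hat U,\tilde U)$, with $\Gamma_e'=\hat\Sigma_e-\Sigma_W$. We obtain

$$|P_i(\Sigma)|\le C\epsilon^{1-\alpha}\qquad\text{whenever }\|(\Sigma-\Sigma_0)_{JJ}\|_F\le r.$$

Now let $\|(\Sigma-\Sigma_0)_{JJ}\|_F\le r/2$. Let $y$ be a unit vector in the span of the columns of $\hat U$ and $\tilde U$, and put $\Sigma'=\Sigma+\frac r4(\nu y^T+y\nu^T)$. This matrix remains in the ball of radius $r$. It has the same compressions to $\hat U$ and $\tilde U$ as $\Sigma$. Since $\nu^Ty=0$,

$$P_2(\Sigma')-P_2(\Sigma)=\tfrac r4\,y^T\Delta(\Sigma).$$

The vector $\Delta(\Sigma)$ lies in the same span, so $\|\Delta(\Sigma)\|\le C\epsilon^{1-\alpha}$ on the ball of radius $r/2$.

**Step 4: conclusion.** The first claim follows from $\hat\beta-\tilde\beta=\Delta(\hat\Sigma_0)$.

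For $\|t\|\le T$, the functions $P_1(\hat\Sigma_0+ztt^T)$ and $t^T\Delta(\hat\Sigma_0+ztt^T)$ are polynomials in $z$ of degree at most $m$. They are bounded by $C\epsilon^{1-\alpha}$ on $|z|\le r/(4T^2)$. By (3) and (F2),

$$|\hat R(t)-\tilde R(t)|\le C\epsilon^{1-\alpha}\sum_{k\ge0}\frac{(8T^2m/r)^k}{(2k)!}\le e^{C\sqrt L}\epsilon^{1-\alpha}.\qquad∎$$

*Proof of Corollary 3.* All coordinates of $(X_e,Y_e)$ have fourth moments at most $C$. Apply (F5) to their first and second moments and take a union bound. With probability at least $1-1/n$, all estimated means and covariances have error at most $\epsilon=C\sqrt{\log(DEn)/n}$.

For this $\epsilon$ we have $L\le\log n$. Apply Theorem 2 and use $e^{C\sqrt L}\le C_\alpha\epsilon^{-\alpha}$. For the last claim, apply Theorem 2 with $\alpha=1/L$. ∎

### A.3 Proof of Theorem 4

The following construction hides an effect from all environments at once. It applies Cramer's rule in a convolution algebra, in the spirit of Wiener's inversion lemma.

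**Lemma 8.** *Let $B\ge1$ and $0<\zeta\le1$. Let $\psi_*,\psi_0,\dots,\psi_E:\mathbb R^s\to[-B,B]$ satisfy $\int\psi_*q_e=0$ and $\int\psi_kq_e=\mathbf 1_{k=e}$ for all $e,k$. There are a random vector $Z=(Z_0,\dots,Z_E)\in(\mathbb R^s)^{E+1}$, independent of the shifts and with all moments finite, and functions $|w_k|\le\zeta$ such that*

$$W=\sum_kK_kZ_k,\qquad \phi(v,z)=\psi_*(v)+\sum_kw_k(z)\psi_k(v)$$

*satisfy:*

1. *$\mathbb E\phi(v,Z)=\psi_*(v)$ for every $v$;*
2. *$\mathbb E[\phi(\xi_e,Z)\mid W+V_e]=0$ for every $e$;*
3. *$(\mathbb EW_j^4)^{1/4}\le CB(E+1)^3/\zeta$ for every $j$.*

*Proof.* Let $\tau(z)\propto\exp(-\|z\|/\Lambda)$ be a probability density on $\mathbb R^s$, with $\Lambda\ge1$. Write $\psi=(\psi_0,\dots,\psi_E)$ and $\Psi=(\psi_*,\psi)$ as row vectors. Define the row

$$\Psi_e(z_e)=\frac1{\tau(z_e)}\int\Psi(v')\,q_e(v')\,\tau(z_e-v')\,dv'.$$

Stack these $E+1$ rows into a matrix. Call its first column $\Xi_*(z)$ and the remaining square block $\Xi(z)$.

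We have $|\tau(z-v)/\tau(z)-1|\le\exp(\|v\|)/\Lambda$. Hence the entries of $\Xi_*$ and $\Xi-I$ are at most $CB/\Lambda$ in size. Choose $\Lambda=CB(E+1)^2/\zeta$ so that they are at most $\zeta/(2(E+1)^2)$.

The eigenvalues of $\Xi$ then lie within $1/(2(E+1))$ of $1$, so $0<\det\Xi\le2$. Also, $w:=-\Xi^{-1}\Xi_*$ satisfies $\|w\|_\infty\le\zeta$. The Schur complement formula gives

$$\phi(v,z)\det\Xi(z)=\det\big[\Psi(v);\Psi_0(z_0);\dots;\Psi_E(z_E)\big],\tag{5}$$

where the arguments on the right are the rows.

Give $Z$ the density $\det\Xi(z)\prod_k\tau(z_k)$. Note that $\int\Psi_e\tau=\int\Psi q_e$, which is $0$ followed by the $e$-th unit vector. By multilinearity in the rows, this density has total mass one, and (5) integrates against $\prod_k\tau(z_k)$ to $\psi_*(v)$. This proves claim 1. Claim 3 follows from $\mathbb E\|Z_k\|^4\le C\Lambda^4$.

For claim 2, equation (4) gives

$$W+V_e=K_e(\xi_e+Z_e)+\sum_{k\ne e}K_kZ_k+V_e^\perp.$$

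It therefore suffices to show that $\phi(\xi_e,Z)$ has mean zero given $\xi_e+Z_e=y$ and $(Z_k)_{k\ne e}$. By (5), that conditional mean is proportional to

$$\iint\det\big[\Psi(v);\Psi_0(z_0);\dots;\Psi(v');\dots;\Psi_E(z_E)\big]\,q_e(v)\,q_e(v')\,\tau(y-v-v')\,dv\,dv',$$

where $\Psi(v')$ replaces the row $\Psi_e$. Exchanging $v$ and $v'$ reverses the sign of the determinant and preserves the weight. The integral is zero. ∎

Let $\ell_e=d\mathcal N(0,A_e)/d\gamma$. This is a centered Gaussian function, bounded by $\lambda^{-s/2}$. Let $\mathbb G$ be the Gram matrix of $\ell_0,\dots,\ell_E$ in $L^2(\gamma)$, so that $\mathbb G_{jk}=\int\ell_jq_k$. Whenever $\mathbb G$ is invertible, the functions

$$\psi_k=\sum_j(\mathbb G^{-1})_{kj}\,\ell_j\tag{6}$$

satisfy $\int\psi_kq_e=\mathbf 1_{k=e}$.

*Proof of Theorem 4.* Take $s=1$ and $U=\theta/\|\theta\|$. Centered Gaussian functions of distinct widths are linearly independent, so $\mathbb G$ is invertible.

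We first write $\psi_k$ as a signed mixture of logistic curves. The Fourier transform of $\sigma'$ is $\pi\omega/\sinh(\pi\omega)$. Dividing a Gaussian by it gives a Schwartz function. Hence there is an even Schwartz function $h_j$ with

$$\ell_j(\cdot/\|\theta\|)=\sigma'*h_j=\sigma*h_j'.$$

By (6), there are odd Schwartz functions $\pi_k$ with

$$\psi_k(v)=\int\sigma(\|\theta\|v+u)\,\pi_k(u)\,du.$$

Put $B=\sum_k\|\pi_k\|_1$. Then $|\psi_k|\le B$, and $B\ge1$ because $\int\psi_0q_0=1$. With $\varphi$ the standard normal density, define

$$\pi_*=\frac\varphi2+\frac1{2B}\sum_k|\pi_k|,\qquad \psi_*(v)=\int\sigma(\|\theta\|v+u)\,\pi_*(u)\,du-\frac12.$$

The function $\pi_*$ is an even probability density. So $\psi_*$ is odd and $\int\psi_*q_e=0$.

Apply Lemma 8 with $\zeta=1/(2B)$. Then $\pi_*+\sum_kw_k(Z)\pi_k$ is nonnegative and integrates to one. Draw $u$ from this density given $Z$, and set $H=(Z,u)$. Both $W$ and $u-\theta^TW$ are linear in $H$; write them as $B_{XH}H$ and $\eta_0^TH$.

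In this model $\theta^TX_e+\eta_0^TH=\|\theta\|\xi_e+u$, and therefore

$$\mathbb P(Y_e=1\mid Z,V_e)=\tfrac12+\phi(\xi_e,Z).$$

Claim 2 of Lemma 8 gives $\mathbb P(Y_e=1\mid X_e)=1/2$. ∎

### A.4 Proof of Theorem 5

The size of the confounder in Lemma 8 is governed by $\mathbb G^{-1}$. The next lemma supplies the exponent $1/s$.

**Lemma 9.** *Assume (A1) and (A3), and let $U$ consist of the first $s$ coordinate vectors. With probability at least $1-CE^{-c}$, the matrix $\mathbb G$ is invertible and $\|\mathbb G^{-1}\|\le\exp(CE^{1/s})$.*

*Proof.* We may assume that $E$ is large. It suffices to find complex functions $h_1,\dots,h_E$ with

$$\int h_eq_k=\mathbf 1_{k=e}\quad(0\le k\le E),\qquad\|h_e\|_{L^2(\gamma)}\le\exp(CE^{1/s}).\tag{7}$$

Indeed, $h_0=1-\sum_{e\ge1}h_e$ then satisfies (7) too. For every real vector $y$, Cauchy–Schwarz gives $y_e^2=|\int h_e\sum_ky_k\ell_k\,d\gamma|^2\le\|h_e\|^2\,y^T\mathbb Gy$. Summing over $e$ proves the lemma.

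**The case $s=1$.** The function $h(v)=\exp(\sqrt{2k}\,v)$ has $F_h(A,0)=\exp(kA)$ and norm $\exp(2k)$. Expand

$$\prod_{j\ne e}\frac{\exp A-\exp A_j}{\exp A_e-\exp A_j}$$

in powers of $\exp A$. This gives an $h_e$ with the required integrals and norm at most $C^E\prod_{j\ne e}|A_e-A_j|^{-1}$.

Conditioning on $A_e$ and using (A3), we find $\mathbb E\prod_{j\ne e}|A_e-A_j|^{-1/2}\le C^E$. Markov's inequality and a union bound give (7).

**The case $s\ge2$.** Now $p:=s(s+1)/2\ge s+1$. For the rest of this proof let $m=C_0E^{1/s}$, with $C_0$ a large constant. In the complex space $L^2([1,2]^s)$, consider the unit vectors

$$x_A(\omega)=\exp(im\,\omega^TA\omega).$$

Let $\mathcal S_e$ be the span of $\{x_{A_j}:j\ne e\}$. We will show that, with probability at least $1-CE^{-c}$,

$$\mathrm{dist}(x_{A_e},\mathcal S_e)\ge\exp(-m)\qquad\text{for all }e\ge1.\tag{8}$$

To see that (8) implies (7), take $y\perp\mathcal S_e$ with $\langle x_{A_e},y\rangle=1$ and $\|y\|\le\exp(m)$. Set

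$$h_e(v)=\int\overline{y(\omega)}\exp\big((1+i)\sqrt m\,\omega^Tv\big)\,d\omega.$$

Then $F_{h_e}(A,0)=\langle x_A,y\rangle$ and $\|h_e\|_{L^2(\gamma)}\le\exp((4s+1)m)$.

**Step 1: two estimates.** Let $\mathcal Q$ be the cube of symmetric matrices with entries in $[-1,1]$. Let $\mu$ be the average of the law of $A_1$ and the uniform law on $\mathcal Q$. It is supported in $\mathcal Q$ and has a bounded density. We claim that for $\|y\|\le1$ and $0<\vartheta<1$,

$$\int|\langle x_A,y\rangle|^2d\mu(A)\le Cm^{-s},\qquad \mu\{A:|\langle x_A,y\rangle|^2>\vartheta\}\le C\vartheta^{-2p-1}m^{-p}.\tag{9}$$

For the first bound, fix the off-diagonal entries of $A$ and change variables from $\omega_j$ to $\omega_j^2$. Then apply Plancherel's theorem in the $s$ diagonal entries.

The second bound is a large-values argument of Halász–Montgomery type. Integrate first along an eigenvector of $A-A'$ whose eigenvalue has the largest modulus. The sections of the cube $[1,2]^s$ are intervals, so the Fresnel integral bound gives

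$$|\langle x_A,x_{A'}\rangle|\le C(m\|A-A'\|_F)^{-1/2}.$$

Suppose $k$ points of the set in (9) are pairwise at least $C\vartheta^{-2}/m$ apart, so that their inner products have modulus at most $\vartheta/2$. Their Gram matrix has norm at most $1+k\vartheta/2$. Hence $k\vartheta\le1+k\vartheta/2$, that is, $k\le2/\vartheta$. The set is thus covered by at most $2/\vartheta$ balls of radius $C\vartheta^{-2}/m$, which proves (9).

From now on take $\vartheta=m^{-1/(2p+2)}$. Since $E\le m^{p-1}$, the second bound in (9) is at most $C\vartheta/E$.

**Step 2: most points are far from the span.** Let $Q_e$ project onto the orthogonal complement of $x_{A_0},\dots,x_{A_{e-1}}$, with $Q_0=I$. Let $u_e$ be the normalization of $Q_ex_{A_e}$, or zero if that vector vanishes. Call $e$ *bad* if $e=0$ or $\|Q_ex_{A_e}\|^2<1/2$. Put

$$\mathcal B=\{A\in\mathcal Q:\|Q_{E+1}x_A\|^2<1/2\},\qquad\delta=\mathbb E\,\mu(\mathcal B).$$

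For $e\ge1$, the matrix $A_e$ is independent of $Q_e$ and its law is at most $2\mu$. Also $Q_e\succeq Q_{E+1}$. The expected number of bad indices is therefore at most $1+2E\delta$.

Fix $A$ and let $\chi_e=|\langle x_{A_e},Q_ex_A\rangle|^2$. Then

$$1-\|Q_{E+1}x_A\|^2=\sum_{e=0}^E|\langle x_A,u_e\rangle|^2\le2\sum_{e=1}^E\chi_e+\sum_{e\text{ bad}}|\langle x_A,u_e\rangle|^2.\tag{10}$$

Condition on $A_1,\dots,A_{e-1}$ and apply (9). For large $C_0$, the variable $\chi_e$ has conditional mean at most $1/(32E)$. It exceeds $\vartheta$ with conditional probability at most $C\vartheta/E$. Using $\exp(x)\le1+2x$ on $[0,1]$ and conditioning successively,

$$\mathbb E\exp\Big(\vartheta^{-1}\sum_e\min(\chi_e,\vartheta)\Big)\le\exp\big(1/(16\vartheta)\big).$$

It follows that $\mathbb P(2\sum_e\chi_e>1/4)\le\exp(-1/(16\vartheta))+C\vartheta\le C\vartheta$.

If $A\in\mathcal B$, one of the two terms on the right of (10) exceeds $1/4$. Integrate over $A\sim\mu$, and treat the second term by Markov's inequality and (9). This gives

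$$\delta\le C\vartheta+Cm^{-s}(1+2E\delta).$$

The constants here do not depend on $C_0$. For large $C_0$ the coefficient of $\delta$ on the right is at most $1/2$, and so $\delta\le C\vartheta$.

Thus $\mu(\mathcal B)\le\sqrt\vartheta$ with probability at least $1-C\sqrt\vartheta$. Partition $\mathcal Q$ into congruent cubes of relative volume greater than $2\sqrt\vartheta$ and diameter $\rho\le C\vartheta^{1/(2p)}$. On this event, no cube is contained in $\mathcal B$.

Let $\Omega_e$ be the event that every cube contains a point $A_*$ with $\mathrm{dist}(x_{A_*},\mathcal S_e)^2\ge1/2$. We have shown that all the $\Omega_e$ hold simultaneously with probability at least $1-C\sqrt\vartheta$.

**Step 3: from most points to all sample points.** Fix $e\ge1$. Condition on $(A_j)_{j\ne e}$, which determines $\Omega_e$, and suppose that $\Omega_e$ holds. In a given cube, take $A_*$ as above and a unit vector $y\perp\mathcal S_e$ with $|\langle x_{A_*},y\rangle|^2\ge1/2$. For symmetric $\Theta$ with $\|\Theta\|_F=1$, the function

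$$z\mapsto\langle x_{A_*+z\Theta},y\rangle/\langle x_{A_*},y\rangle$$

is entire, equals $1$ at zero, and has modulus at most $\sqrt2\exp(4sm|z|)$.

Apply (F4) with radius $\rho$ and $\varepsilon=E^{-2}$. Outside a subset of $[0,\rho]$ of length at most $8\rho E^{-2}$, the logarithm of the modulus is at least $-C(1+m\rho)\log E$. Since $\rho\le Cm^{-c}$, this is at least $-m/2$ for large $E$.

Integrate in polar coordinates around $A_*$. We obtain $\mathrm{dist}(x_A,\mathcal S_e)\ge|\langle x_A,y\rangle|\ge\exp(-m)$ outside a fraction $CE^{-2}$ of the cube. This holds for every cube. By (A3), $A_e$ is exceptional with conditional probability at most $CE^{-2}$. A union bound over $e$ proves (8). ∎

*Proof of Theorem 5.* For the upper bound, apply Theorem 2 to the exact moments, with $\alpha=1/2$ and $L=cE^{1/s}$. Two models with the same observed laws produce the same $\hat\beta$. Their effects are therefore within $C\exp(-L/2)$ of each other.

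For the lower bound, work on the event of Lemma 9. The functions (6) are bounded by $B=\exp(CE^{1/s})$. Apply Lemma 8 with $\psi_*(v)=\frac14\mathrm{sign}(v_1)$ and $\zeta=1/(4B(E+1))$. Then $|\phi|\le1/2$. Take $H=Z$, and let $Y_e$ be Bernoulli with

$$f(x,H)=\tfrac12+\phi(x-U^TW,Z).$$

By claim 2, $\mathbb P(Y_e=1\mid X_e)=1/2$ for every $e$. By claim 1, $g=\frac12+\psi_*$, so

$$\|\beta^*\|=\tfrac12(2\pi A_{0,11})^{-1/2}\ge\tfrac14.$$

By claim 3, $\mathbb EW_j^4\le1/\delta_0$, where $\delta_0=\exp(-CE^{1/s})$.

Now add an independent latent coin. With probability $\delta_0$, use the model just built. Otherwise, set $W=0$ and $f=1/2$. This mixture belongs to $\mathcal M$ and has $\|\beta^*\|\ge\delta_0/4$. Its response is still a fair coin independent of $X_e$ in every environment. The model with the same $W$ and $f\equiv1/2$ has identical observed laws and zero effect. Hence $\mathrm{diam}_E\ge\delta_0/4$.

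For $s=1$, use instead the logistic construction of Appendix A.3 with $\theta=U$. The norms $\|h_j'\|_1$ in that construction depend continuously on $A_j\in[\lambda,1/2]$, so they are at most $C$. Lemma 9 then gives $B\le\exp(CE)$. Since $\pi_*\ge\varphi/2$ and $\sigma'>0$, the effect has norm $\int\psi_*'q_0\ge c$. In the other branch of the mixture, take $W=0$ and an intercept equal to $\pm\infty$ with equal probabilities. The comparison model is logistic with zero coefficients. ∎

### A.5 Auxiliary results

**(F1)** (Brudnyi and Ganzburg, 1973.) Let $P$ be a real polynomial of degree at most $k$ on a convex body in $\mathbb R^p$, and let $0<x<1$. Suppose $|P|\le1$ outside a subset of relative volume at most $x^{2p}$. Then, on the whole body,

$$|P|\le T_k\Big(\frac{1+x^2}{1-x^2}\Big)\le\Big(\frac{1+x}{1-x}\Big)^k,$$

where $T_k$ is the Chebyshev polynomial.

**(F2)** (Kellogg, 1928; Markov, 1916.) A real polynomial of degree at most $k$ that is bounded by $1$ on a Euclidean ball of radius $r$ has gradient of norm at most $k^2/r$ there. A univariate one that is bounded by $1$ on $[-1,1]$ satisfies $|P^{(j)}(0)|\le k^j$.

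**(F3)** (Dudley, 1978; Blumer et al., 1989.) The positivity sets of a real function space of dimension at most $v$ have VC dimension at most $v$. For such a class of polynomial positivity sets, intersected with a fixed Borel set, take $E\ge\max(v,8/\delta)$ i.i.d. points. The probability that they miss some member of probability greater than $\delta$ is at most $2(6E/v)^v2^{-\delta E/2}$.

**(F4)** (Cartan's estimate; Levin, 1964, Chapter I, Theorem 11.) Let $F$ be entire with $F(0)=1$. Let $\rho>0$ and $0<\varepsilon\le1$, and write $\mathrm e=\exp(1)$. On $|z|\le\rho$, outside discs whose radii sum to at most $4\varepsilon\rho$,

$$\log|F(z)|\ge-\Big(2+\log\frac{3\mathrm e}{2\varepsilon}\Big)\log\max_{|z'|\le2\mathrm e\rho}|F(z')|.$$

**(F5)** (Lugosi and Mendelson, 2019.) Let $0<\delta\le1/2$ and $n\ge C\log(1/\delta)$. Given $n$ i.i.d. observations of variance at most $v$, the median-of-means estimator with $\lceil8\log(1/\delta)\rceil$ blocks has error at most $C\sqrt{v\log(1/\delta)/n}$ with probability at least $1-\delta$.
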